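# PSEUDOSPECTRA DETERMINE THE OPTIMAL NUMBER OF ADI STEPS FOR SYLVESTER EQUATIONS UP TO A FACTOR OF THREE AT HIGH ACCURACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameters for the alternating direction implicit (ADI) method for $AX-XB=C$ are classically obtained from a Zolotarev problem on sets containing the eigenvalues. For nonnormal matrices, this says little about the number $N(\varepsilon)$ of steps in which the best parameters reduce the error norm by a factor $\varepsilon$. Here $N(\varepsilon)$ is bounded from both sides for arbitrary matrices with disjoint spectra. Let $\|A\|,\|B\|\le1$, let $\kappa\ge2$ bound the inverse of $X\mapsto AX-XB$, let $\varepsilon\le1/(4\kappa)$, and put $L=\log(1/\varepsilon)$. If $\rho_\varepsilon$ is the modulus of the condenser formed by the $\varepsilon$-pseudospectra of $A$ and $B$, then $N(\varepsilon)\log\rho_\varepsilon$ lies between $L$ and $3L$, up to terms $O(\log(\kappa L))$ with absolute constants. The coefficients 1 and 3 are both sharp. Bounds of the same form hold for the largest numerical rank of $X$ over right-hand sides of rank one. Hence, for $\log\kappa=o(L)$, ADI is within a factor $3+o(1)$ of the worst-case rank needed by any method, and generalized Leja points of the pseudospectra are within a factor $8+o(1)$.

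**Key words.** optimal ADI parameters, nonnormal matrices, pseudospectra, rational Zolotarev problem, Leja points, singular value decay

**AMS(MOS) subject classifications.** 65F10, 30E10, 15A24, 31A15

## 1. Introduction.

Discretized separable elliptic problems on rectangles and the Lyapunov equations of control theory both have the form

$$AX-XB=C,\qquad A\in\mathbb C^{m\times m},\quad B\in\mathbb C^{n\times n},\quad \sigma(A)\cap\sigma(B)=\emptyset .\tag{1.1}$$

For this equation, a step of the ADI method of Peaceman and Rachford [13] reads

$$\begin{aligned}(A-\psi_jI)X_{j-1/2}&=X_{j-1}(B-\psi_jI)+C,\\ X_j(B-\varphi_jI)&=(A-\varphi_jI)X_{j-1/2}-C.\end{aligned}$$

After $l$ steps the error is

$$X-X_l=r_l(A)(X-X_0)\,r_l(B)^{-1},\qquad r_l(z)=\prod_{j=1}^l\frac{z-\varphi_j}{z-\psi_j}.\tag{1.2}$$

Write $\|\cdot\|$ for the spectral norm. Whether errors are measured in the spectral or the Frobenius norm, the map in (1.2) has norm $\|r_l(A)\|\,\|r_l(B)^{-1}\|$. The number of steps needed with optimal parameters is therefore

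$$N(\varepsilon)=\min\{l:\ \|r(A)\|\,\|r(B)^{-1}\|\le\varepsilon\ \text{ for some } r\in\mathbf R_{ll}\}.\tag{1.3}$$

Here $\mathbf R_{ll}$ consists of the quotients of polynomials of degree at most $l$, so that parameters at infinity are admitted. It is understood that $r$ has no pole in $\sigma(A)$ and no zero in $\sigma(B)$, and that $r(B)^{-1}$ means $(1/r)(B)$.

For normal matrices, (1.3) leads to the *Zolotarev problem* of minimizing $\max_E|r|/\min_F|r|$, where $E\supseteq\sigma(A)$ and $F\supseteq\sigma(B)$. Gonchar [9] proved that the minimum is at least $\rho(E,F)^{-l}$, where $\rho(E,F)$ is the modulus of the condenser $(E,F)$, and that this rate is asymptotically attained. Starke [19] applied this theory to nonsymmetric systems. He proposed Bagby's generalized Leja points [3] as ADI parameters and compared them with optimal parameters of degrees one and two. Later work on the scalar problem includes explicit bounds [16] and numerical solution methods [22].

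The analysis in [19] concerns the spectral radius of the iteration, which can be far smaller than its norm when $A$ and $B$ are nonnormal. Upper bounds for the error have since been derived from eigenvector condition numbers [1], from fields of values [20], [5], [8], [6], and from dilations [7]. Sabino [17] applied the Cauchy integral estimate on pseudospectra [21]. None of these results says that the bound obtained is close to the truth for the given matrices. There is reason for doubt, since matrices with identical pseudospectra can have powers of very different norms [15].

The same difficulty arises for the singular values of $X$ when $C$ has low rank. They are not determined by the eigenvalues of the coefficients [14]. Baker, Embree, and Sabino [4] showed that the earlier bounds can miss their behavior even qualitatively, and pointed to the need for a fuller understanding of nonnormal coefficients.

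The main purpose of this paper is to prove an analogue of Gonchar's theorem for arbitrary matrices. Scale (1.1) so that $\|A\|,\|B\|\le1$, and let $\kappa\ge2$ bound the inverse of $X\mapsto AX-XB$. For $\varepsilon\le1/(4\kappa)$ the $\varepsilon$-pseudospectra of $A$ and $B$ are disjoint. If $\rho_\varepsilon$ is their modulus, then

$$(1-o(1))\,\frac{\log(1/\varepsilon)}{\log\rho_\varepsilon}\ \le\ R(\varepsilon)\ \le\ N(\varepsilon)\ \le\ (3+o(1))\,\frac{\log(1/\varepsilon)}{\log\rho_\varepsilon}.\tag{1.4}$$

Here $R(\varepsilon)$ is the largest numerical rank, at relative accuracy $\varepsilon$, of a solution of (1.1) with $\operatorname{rank}C=1$. The terms $o(1)$ tend to zero as $\log\kappa/\log(1/\varepsilon)\to0$, uniformly in the matrices and their dimensions. Already for $\varepsilon\le(2\kappa)^{-3}$, the quotient in (1.4) gives $N(\varepsilon)$ up to absolute constants. Nothing is assumed about eigenvectors, fields of values, or the shape and number of the components of the pseudospectra. To our knowledge, no two-sided estimate of this kind was known for either $N$ or $R$.

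The result has three limitations. It counts steps in exact arithmetic and ignores the cost of computing pseudospectra. Its lower bounds are void unless $\varepsilon$ is small compared with $1/\kappa$. Finally, special right-hand sides may be easier than the worst ones, although we show that random ones are not, at accuracies that are also high relative to the dimensions.

The estimate for $N(\varepsilon)$ is stated precisely in §2. Its lower half is proved in §3 and its upper half in §4. In §5 we show that the Leja recursion of [19] is optimal up to a constant factor, for small $\varepsilon$, when it is run on pseudospectra. Numerical ranks are treated in §6. In §7 we prove that the gap between 1 and 3 cannot be narrowed and illustrate the theory with a convection-diffusion matrix.

## 2. Optimal ADI parameters and pseudospectra.

Throughout §§2–6 we assume

$$\|A\|,\|B\|\le1,\qquad \|X\|_F\le\kappa\|AX-XB\|_F\ \text{ for all }X,\qquad \kappa\ge2,\qquad 0<\varepsilon\le\frac1{4\kappa}.\tag{2.1}$$

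We put $L=\log(1/\varepsilon)$, so that $L>2$ and $L>\log\kappa$. The letter $c$ denotes positive absolute constants, not always the same.

The *$\varepsilon$-pseudospectra* of $A$ and $B$ are the compact sets

$$E=E_\varepsilon=\{z:\ s_{\min}(zI-A)\le\varepsilon\},\qquad F=F_\varepsilon=\{z:\ s_{\min}(zI-B)\le\varepsilon\},$$

where $s_{\min}$ is the smallest singular value. They lie in the disk $|z|\le9/8$. We also use $E'=E_{\varepsilon/2}$ and $F'=F_{\varepsilon/2}$. Since $s_{\min}(zI-A)$ is 1-Lipschitz in $z$, the closed disk of radius $\varepsilon/2$ about any point of $E'$ lies in $E$. The same holds for $F'$ and $F$.

Taking for $X$ in (2.1) the outer product of two suitable singular vectors gives the familiar inequality $s_{\min}(zI-A)+s_{\min}(zI-B)\ge1/\kappa$ (cf. Varah [23]). Hence

$$\|(zI-B)^{-1}\|\le\frac{4\kappa}3\ \text{ on }E,\qquad \|(zI-A)^{-1}\|\le\frac{4\kappa}3\ \text{ on }F,\qquad \operatorname{dist}(E,F)\ge\frac1{2\kappa}.\tag{2.2}$$

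We need the following facts on condensers (Bagby [2]; see also [18, Chap. VIII]). Let $\mathcal I(\lambda)=-\iint\log|z-t|\,d\lambda(z)\,d\lambda(t)$. The *modulus* $\rho=\rho_\varepsilon=\rho(E,F)$ is defined by

$$\log\rho=\min\mathcal I(\mu-\nu),$$

where $\mu$ and $\nu$ range over the probability measures on $E$ and $F$, respectively. It decreases when the sets grow. If the complement of $E\cup F$ is conformally equivalent to an annulus, $\rho$ is the ratio of its radii.

From now on, $(\mu,\nu)$ is the minimizing pair. With a suitable constant $g(\infty)$, the function

$$g(z)=g(\infty)+\int\log|z-t|\,d(\mu-\nu)(t)$$

is continuous on $\overline{\mathbb C}$ and satisfies

$$0\le g\le\log\rho,\qquad g=0\ \text{ on }E,\qquad g=\log\rho\ \text{ on }F.\tag{2.3}$$

There are no exceptional points in (2.3). Indeed, by the maximum principle each component of $E$ or $F$ contains an eigenvalue, and thus a disk, so both sets are regular.

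Moreover, $2\pi/\log\rho$ is the infimum of $\iint|\nabla f|^2$ over Lipschitz functions equal to 1 on $E$ and to 0 on $F$. The function $f=(1-2\kappa\operatorname{dist}(\cdot,E))_+$ is admissible and is supported in $|z|\le11/8$. This gives

$$1/\log\rho\le4\kappa^2.\tag{2.4}$$

THEOREM 2.1. *Under the assumptions* (2.1),

$$L-2\log(2\kappa)\ \le\ N(\varepsilon)\log\rho_\varepsilon\ \le\ 3L+4\log\kappa+6\log L+c.\tag{2.5}$$

*The upper bound is achieved with finite parameters.*

The proof occupies the next two sections. We first record a consequence.

COROLLARY 2.2. *Let $A,B,\kappa$ be as in* (2.1). *If $\varepsilon\le(2\kappa)^{-3}$, then*

$$\frac13\,\frac{\log(1/\varepsilon)}{\log\rho_\varepsilon}\le N(\varepsilon)\le c\,\frac{\log(1/\varepsilon)}{\log\rho_\varepsilon}.$$

*If only $\varepsilon\le1/(2\kappa)$, the same holds with $\rho_{\varepsilon^3}$ in place of $\rho_\varepsilon$.*

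*Proof.* The first assertion is immediate from (2.5). For the second, apply the first to $\varepsilon^3$. Using each parameter three times shows that $N(\varepsilon)\le N(\varepsilon^3)\le3N(\varepsilon)$. □

## 3. A lower bound for all choices of parameters.

Gonchar's inequality extends from rational functions to differences of subharmonic functions, with the usual potential-theoretic proof.

LEMMA 3.1. *Let $h_1,h_2\not\equiv-\infty$ be subharmonic in $\mathbb C$, with $h_i(z)\le l\log|z|+O(1)$ as $z\to\infty$. Then both are integrable with respect to $\mu$ and $\nu$, and*

$$\int(h_1-h_2)\,d(\mu-\nu)\le l\log\rho .$$

*Proof.* The Riesz measure $\omega_i$ of $h_i$ has mass at most $l$, and

$$h_i(z)=\text{const}+\int\log\frac{|z-t|}{\max\{1,|t|\}}\,d\omega_i(t)$$

(see [11, Chap. 4]). The potentials of $\mu$ and $\nu$ are continuous in $\mathbb C$, because $g$ is continuous and the supports are disjoint. Fubini's theorem therefore gives integrability and

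$$\int h_i\,d(\mu-\nu)=\int(g-g(\infty))\,d\omega_i .$$

By (2.3), this number lies in $[-l\,g(\infty),\ l(\log\rho-g(\infty))]$, an interval of length $l\log\rho$. □

With $h_1=\log|q|$ and $h_2=\log|p|$ we recover Gonchar's bound

$$\frac{\max_E|r|}{\min_F|r|}\ge\rho^{-l},\qquad r=p/q\in\mathbf R_{ll}.\tag{3.1}$$

We cannot apply (3.1) to a function that is optimal in (1.3). Such a function need not be small on $E$, and nothing prevents it from having poles there. Instead, we build from it two vector-valued polynomials of degree at most $l$ whose norms do separate $E$ from $F$.

*Proof of the lower bound in Theorem* 2.1. Let $l=N(\varepsilon)$ and let $r=p/q$, in lowest terms, satisfy the inequality in (1.3). Put $\delta=\sqrt\varepsilon$. After multiplying $r$ by a constant, we have $\|r(A)\|\le\delta$ and $\|r(B)^{-1}\|\le\delta$. Define

$$P(z)=\big(p(z)I-q(z)\,r(A)\big)(zI-A)^{-1},\qquad Q(z)=\big(q(z)I-p(z)\,r(B)^{-1}\big)(zI-B)^{-1}.$$

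The identity

$$p(z)I-q(z)r(A)=\big(p(z)I-p(A)\big)-\big(q(z)I-q(A)\big)r(A)$$

shows that $P$ is a matrix polynomial of degree less than $l$. The same is true of $Q$. Thus

$$f_1=\|P\|+|q|/\delta,\qquad f_2=\|Q\|+|p|/\delta$$

are norms of nonzero vector-valued polynomials of degree at most $l$, and Lemma 3.1 applies to $h_i=\log f_i$.

Let $z\in E$ and put $M=\max\{|p(z)|,\delta|q(z)|\}$. Since $\|(zI-A)^{-1}\|\ge1/\varepsilon$, we have

$$\|P(z)\|\ge\big(|p(z)|-\delta|q(z)|\big)_+\big/\varepsilon .$$

At the eigenvalues of $A$, which are interior points of $E$, this holds by continuity. Adding $|q(z)|/\delta=\delta|q(z)|/\varepsilon$ gives $f_1(z)\ge M/\varepsilon$. On the other hand, by (2.2) and (2.1),

$$f_2(z)\le\frac{4\kappa}3\big(|q(z)|+\delta|p(z)|\big)+\frac{|p(z)|}\delta\le\frac M\delta\Big(\frac{4\kappa}3+\frac{4\kappa\varepsilon}3+1\Big)\le\frac{2\kappa M}\delta .$$

So $f_2\le2\kappa\delta f_1$ on $E$. Interchanging $A$ with $B$ and $p$ with $q$ gives $f_1\le2\kappa\delta f_2$ on $F$. Lemma 3.1 now yields

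$$l\log\rho\ \ge\ \int(\log f_1-\log f_2)\,d(\mu-\nu)\ \ge\ -2\log(2\kappa\delta)=L-2\log(2\kappa).\qquad\square$$

## 4. Nearly optimal parameters: weighted Fekete points.

For the upper bound, $\mu$ and $\nu$ must be replaced by point charges. If the pseudospectra have tiny components, this can cost powers of $1/\varepsilon$ in the maximum norm. However, a tiny component can be enclosed by a short contour. We choose a weight for which the two effects cancel.

For $k$ pairs of points put

$$\Delta=\prod_{1\le i<j\le k}\frac{|\varphi_i-\varphi_j|\,|\psi_i-\psi_j|}{|\varphi_i-\psi_j|\,|\psi_i-\varphi_j|}.$$

The first lemma uses the classical device of spreading point charges over circles.

LEMMA 4.1. *Let $D_j$ and $D_j'$, $j=1,\dots,k$, be closed disks in $|z|\le3/2$, with centers $\varphi_j,\psi_j$ and radii $\alpha_j,\beta_j>0$. Suppose that no $D_i$ meets any $D'_j$, that $g\le\theta$ on every $D_j$, and that $g\ge\log\rho-\theta$ on every $D_j'$. Then*

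$$\Delta^2\prod_{j=1}^k\alpha_j\beta_j\le9^k\,e^{4k^2\theta}\rho^{-k^2}.$$

*Proof.* Let $\lambda$ be the sum of the uniform unit measures on the circles $\partial D_j$, minus the corresponding sum for the circles $\partial D_j'$. A unit measure on a circle of radius $\alpha$ has energy $-\log\alpha$. By superharmonicity, the mutual energy of two such measures is at most that of unit masses at their centers, with equality if the disks are disjoint. Hence

$$e^{-\mathcal I(\lambda)}\ge\Delta^2\prod_j\frac{\alpha_j\beta_j}{|\varphi_j-\psi_j|^2}\ge9^{-k}\Delta^2\prod_j\alpha_j\beta_j .$$

The measure $\lambda-k(\mu-\nu)$ has total mass zero, so its energy is nonnegative [18, Lem. I.1.8]. Expanding this energy gives

$$\mathcal I(\lambda)\ge-2k\int g\,d\lambda-k^2\log\rho\ge2k^2(\log\rho-2\theta)-k^2\log\rho .$$

The two inequalities together prove the lemma. □

Now fix $k\ge1$ and define the open sets

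$$U_E=\Big\{g<\frac1k,\ \operatorname{dist}(\cdot,E)<\frac1{8\kappa}\Big\},\qquad U_F=\Big\{g>\log\rho-\frac1k,\ \operatorname{dist}(\cdot,F)<\frac1{8\kappa}\Big\}.$$

They contain $E$ and $F$, respectively, and their closures are disjoint subsets of $|z|\le19/16$. Our weights are

$$d_E(z)=\operatorname{dist}(z,\mathbb C\setminus U_E),\qquad d_F(z)=\operatorname{dist}(z,\mathbb C\setminus U_F).$$

LEMMA 4.2. *If $f$ is analytic in $U_E$, then*

$$\|f(A)\|\le c\,\varepsilon^{-1}L(\kappa^2+kL)\,\sup_{U_E}d_E|f|.$$

*The same holds with $B,U_F,d_F$ in place of $A,U_E,d_E$.*

*Proof.* On $E'$ we have $\varepsilon/2\le d_E<2$. Consider the numbers $a=2^{i-1}\varepsilon<2$ with $i=0,1,\dots$, of which there are at most $3L$. For each $a$, choose in

$$E'(a)=\{z\in E':\ a\le d_E(z)<2a\}$$

a maximal set of points with mutual distances at least $a/2$, and let $n_a$ be their number. The open disks of radius $a/2$ about these points cover $E'(a)$. Those of radius $a/4$ are disjoint. If $a>1/(16\kappa)$, comparison of areas gives $n_a\le c\kappa^2$.

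Suppose that $a\le1/(16\kappa)$, and let $z$ be one of the chosen points. There is a point $\zeta\notin U_E$ with $|\zeta-z|<2a\le1/(8\kappa)$. By the definition of $U_E$, it satisfies $g(\zeta)\ge1/k$.

The closed disk $D$ of radius $4a$ about $z$ does not meet $F$, so $g$ is subharmonic and nonnegative near $D$. By the Poisson inequality, $g(\zeta)$ is at most three times the mean of $g$ over $\partial D$. Furthermore, $g$ vanishes in $|t-z|<\varepsilon/2$, so $\mu$ has no mass there. Jensen's formula for the mean now gives

$$\frac1{3k}\le\int_D\log\frac{4a}{|t-z|}\,d\mu(t)\le\mu(D)\log\frac{8a}\varepsilon\le\mu(D)\,L .$$

Again by comparison of areas, no point belongs to more than $17^2$ of the disks $D$ with the same $a$. Since $\mu$ has mass one, $n_a\le3\cdot17^2\,kL$. Altogether,

$$\sum_an_a\le cL(\kappa^2+kL).$$

Let $\Omega$ be the union, over all $a$, of the covering disks of radius $a/2$. Then $\sigma(A)\subset E'\subset\Omega$ and $\overline\Omega\subset U_E$. The boundary $\partial\Omega$ consists of finitely many circular arcs, on which $\|(zI-A)^{-1}\|<2/\varepsilon$. On each circle of radius $a/2$ we have $d_E\ge a/2$. Therefore

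$$\int_{\partial\Omega}\frac{|dz|}{d_E(z)}\le2\pi\sum_an_a,$$

and the assertion follows from

$$f(A)=\frac1{2\pi i}\int_{\partial\Omega}f(z)(zI-A)^{-1}dz .$$

For $B$, replace $g$ by $\log\rho-g$ and $\mu$ by $\nu$. □

THEOREM 4.3. *Assume* (2.1). *For every $k\ge1$ there are $k-1$ pairs of finite parameters whose rational function $r$ satisfies*

$$\|r(A)\|\,\|r(B)^{-1}\|\le c\,\varepsilon^{-2}L^2(\kappa^2+kL)^2\rho^{-k}.\tag{4.1}$$

*Proof.* Choose $\varphi_j\in\overline{U_E}$ and $\psi_j\in\overline{U_F}$, $j=1,\dots,k$, to maximize

$$\Delta\prod_{j=1}^kd_E(\varphi_j)\,d_F(\psi_j).\tag{4.2}$$

The maximum exists and is positive. Put $r^{(j)}(z)=\prod_{i\ne j}(z-\varphi_i)/(z-\psi_i)$. If the $j$th pair is replaced by $(z,w)$, then (4.2) becomes a positive constant times $d_E(z)d_F(w)|r^{(j)}(z)/r^{(j)}(w)|$. By maximality,

$$m_j:=\sup_{U_E}d_E|r^{(j)}|\cdot\sup_{U_F}\frac{d_F}{|r^{(j)}|}=d_E(\varphi_j)\,d_F(\psi_j)\left|\frac{r^{(j)}(\varphi_j)}{r^{(j)}(\psi_j)}\right| .$$

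Multiply these identities and apply Lemma 4.1 with $\alpha_j=d_E(\varphi_j)$, $\beta_j=d_F(\psi_j)$, and $\theta=1/k$. This gives

$$\prod_jm_j=\Delta^2\prod_jd_E(\varphi_j)\,d_F(\psi_j)\le(9e^4\rho^{-k})^k .$$

So $m_j\le9e^4\rho^{-k}$ for some $j$. Take $r=r^{(j)}$ and apply Lemma 4.2 to $r$ and to $1/r$. □

*Proof of the upper bound in Theorem* 2.1. With a constant $c_0>0$ to be chosen, let

$$\Lambda=3L+4\log\kappa+6\log L+c_0,\qquad k=\lceil\Lambda/\log\rho\rceil .$$

By (2.4), $k\le5(13+c_0)\kappa^2L$. The right-hand side of (4.1) is thus at most

$$c\,(13+c_0)^2\,\varepsilon^{-2}\kappa^4L^6e^{-\Lambda}=c\,(13+c_0)^2e^{-c_0}\varepsilon .$$

For a sufficiently large absolute constant $c_0$, this is at most $\varepsilon$. Hence $N(\varepsilon)\le k-1<\Lambda/\log\rho$. □

## 5. Generalized Leja points on pseudospectra.

The parameters of §4 require the function $g$ and a maximization in $2k$ variables. At the price of a larger constant, they can be replaced by the recursion of [3], [19], applied to $E'$ and $F'$.

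Start from any $\varphi_1\in E'$ and $\psi_1\in F'$. With $r_l$ as in (1.2), let $\varphi_{l+1}$ maximize $|r_l|$ on $E'$ and let $\psi_{l+1}$ minimize $|r_l|$ on $F'$. The recursion supplies the numbers

$$M_l=\frac{\max_{E'}|r_l|}{\min_{F'}|r_l|}=\left|\frac{r_l(\varphi_{l+1})}{r_l(\psi_{l+1})}\right|,\qquad M_0=1 .$$

THEOREM 5.1. *Assume* (2.1), *and stop the recursion at the first $l$ with $16(l+1)^2M_l\le\varepsilon^3$. Such an $l$ exists, and it satisfies*

$$\|r_l(A)\|\,\|r_l(B)^{-1}\|\le\varepsilon,\qquad l\log\rho\le8L+8\log\kappa+4\log L+c .$$

*Proof.* We integrate over a lemniscate, whose length can be bounded by integral geometry (compare [24]). Let $t>\max_{E'}|r_l|$ be a noncritical level of $|r_l|$, and put

$$\Omega=\{z:\ |z|<2,\ |r_l(z)|<t\}\supset E'.$$

The curve $|r_l|=t$ meets almost every straight line in at most $2l$ points. By Crofton's formula, its length in $|z|<2$ is at most $4\pi l$. So $\partial\Omega$ has length at most $4\pi(l+1)$, and Cauchy's formula gives $\|r_l(A)\|\le4(l+1)t/\varepsilon$. Let $t$ decrease to $\max_{E'}|r_l|$, and argue likewise for $1/r_l$ and $B$. We obtain

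$$\|r_l(A)\|\,\|r_l(B)^{-1}\|\le16(l+1)^2\varepsilon^{-2}M_l,$$

which justifies the stopping rule.

As in the classical proof of asymptotic minimality, we next use that $M_0M_1\cdots M_{k-1}=\Delta$ for the first $k$ pairs. Lemma 4.1 with $\alpha_j=\beta_j=\varepsilon/2$ and $\theta=0$ yields

$$\min_{l<k}M_l\le\Delta^{1/k}\le6\varepsilon^{-1}\rho^{-k/2}.$$

The recursion therefore stops at some $l<k$ provided that

$$k\log\rho\ge8L+4\log k+2\log96 .\tag{5.1}$$

Take $\Lambda=8L+8\log\kappa+4\log L+c_0$ and $k=\lceil\Lambda/\log\rho\rceil$. Then $k\le5(20+c_0)\kappa^2L$ by (2.4), so (5.1) holds for a large absolute constant $c_0$. Finally, $l\le k-1<\Lambda/\log\rho$. □

By Corollary 2.2, this procedure takes at most $cN(\varepsilon)$ steps whenever $\varepsilon\le(2\kappa)^{-3}$.

The theorem also bounds the cost of imposing symmetries like those used in [19]. If $B=-A^*$, then $F'$ is the reflection of $E'$ in the imaginary axis, and the recursion can be run with $\psi_j=-\overline{\varphi_j}$ throughout. If $A$ and $B$ are real, appending the conjugate parameters doubles the number of steps and gives the error bound $\varepsilon^2$.

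## 6. Singular values of the solution.

Let $s_1(X)\ge s_2(X)\ge\cdots$ be the singular values of $X$, continued by zeros, and put

$$\operatorname{rank}_\varepsilon X=\min\{l:\ s_{l+1}(X)\le\varepsilon s_1(X)\}.$$

As in §1, $R(\varepsilon)$ is the maximum of $\operatorname{rank}_\varepsilon X$ over the solutions of

$$AX-XB=uv^*,\qquad\|u\|=\|v\|=1.\tag{6.1}$$

It is well known that $R(\varepsilon)\le N(\varepsilon)$ (see [14], [6]). Indeed, for $r=p/q\in\mathbf R_{ll}$ there are polynomials $b_i$ with

$$q(x)p(y)-p(x)q(y)=(x-y)\sum_{i=0}^{l-1}x^ib_i(y).$$

Hence $X-r(A)Xr(B)^{-1}=q(A)^{-1}\sum_{i<l}A^iuv^*b_i(B)\,p(B)^{-1}$ has rank at most $l$.

THEOREM 6.1. *Assume* (2.1).

(a) *The largest numerical rank satisfies*

$$R(\varepsilon)\log\rho\ge L-10\log\kappa-4\log L-c .$$

(b) *Let $0<\tau<1$, and let $u$ and $v$ be uniformly distributed on the unit spheres of $\mathbb C^m$ and $\mathbb C^n$. With probability at least $1-\tau$, the solution of* (6.1) *satisfies*

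$$(\operatorname{rank}_\varepsilon X)\log\rho\ge L-8\log\kappa-3\log L-\log(\sqrt{mn}/\tau)-c .$$

For diagonalizable coefficients, the eigenvectors transform $X$ into a scaled Cauchy matrix, a fact used for upper bounds in [1]. We use approximate eigenvectors instead. Since only ranks are compared, the conditioning of these vectors does not enter. The points are chosen by the maximal volume principle [10]; see [12] for related lower bounds for the Cauchy kernel on real intervals.

*Proof.* Fix an integer $l\ge0$ with $l\log\rho<L$ and put $k=l+1$. By (2.4), $k\le5\kappa^2L$.

Choose $z_1,\dots,z_k\in E$ and $w_1,\dots,w_k\in F$ to maximize $|\det G|$, where $G_{ij}=1/(z_i-w_j)$. The maximum is positive because $E$ and $F$ are infinite. Let $G^{(ij)}$ be obtained from $G$ by deleting row $i$ and column $j$. If $(z_i,w_j)$ is replaced by $(z,w)\in E\times F$, Cauchy's determinant formula shows that $|\det G|$ changes to

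$$|\det G^{(ij)}|\,\frac{|r(z)|}{|r(w)|\,|z-w|},\qquad r(z)=\frac{\prod_{i'\ne i}(z-z_{i'})}{\prod_{j'\ne j}(z-w_{j'})}\in\mathbf R_{ll}.$$

Maximality, (3.1), and $|z-w|\le3$ give $|\det G|\ge|\det G^{(ij)}|\,\rho^{-l}/3$. By Cramer's rule, all entries of $G^{-1}$ are at most $3\rho^l$ in modulus. Thus

$$s_{\min}(G)\ge\frac{\rho^{-l}}{3k}.\tag{6.2}$$

Choose unit vectors $y_i$ and $x_j$ with $\|y_i^*(A-z_iI)\|\le\varepsilon$ and $\|(B-w_jI)x_j\|\le\varepsilon$. Let $u$ be uniformly distributed on the unit sphere of a subspace of dimension $d$ that contains all $y_i$. Let $v$ be distributed likewise in a subspace of dimension $d'$ that contains all $x_j$. For $0<t<1$, the probability that $|y_i^*u|^2<t$ is $1-(1-t)^{d-1}\le dt$. Take $t=\tau/(2kd)$, and argue in the same way for $v$. With probability at least $1-\tau$ we then have

$$|y_i^*u|\,|v^*x_j|\ge\gamma:=\frac\tau{2k\sqrt{dd'}}\qquad\text{for all }i,j.\tag{6.3}$$

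Suppose that (6.3) holds and that $\operatorname{rank}_\varepsilon X\le l$. Since $\|X\|\le\kappa$, there is a matrix $Y$ of rank at most $l$ with $\|X-Y\|\le\kappa\varepsilon$. Multiplying (6.1) by $y_i^*$ and $x_j$ gives

$$\big|(z_i-w_j)\,y_i^*Xx_j-(y_i^*u)(v^*x_j)\big|\le2\kappa\varepsilon .$$

Together with (2.2), this implies

$$\left|\frac{y_i^*Yx_j}{(y_i^*u)(v^*x_j)}-G_{ij}\right|\le\frac{(\kappa+4\kappa^2)\varepsilon}\gamma\le\frac{9\kappa^2\varepsilon}{2\gamma}.$$

The fractions on the left form a $k\times k$ matrix of rank at most $l<k$. Hence $s_{\min}(G)\le9k\kappa^2\varepsilon/(2\gamma)$. Comparison with (6.2) gives $\rho^{-l}\le27\kappa^2k^3\sqrt{dd'}\,\varepsilon/\tau$, and so

$$l\log\rho\ge L-\log\big(3375\,\kappa^8L^3\sqrt{dd'}/\tau\big).\tag{6.4}$$

For (b), take the full spaces as subspaces and let $\Lambda$ be the right-hand side of (6.4). For (a), take $\tau=1/2$ and the spans of the $y_i$ and of the $x_j$, so that $d,d'\le5\kappa^2L$, and let $\Lambda=L-\log(33750\,\kappa^{10}L^4)$. In both cases $\Lambda<L$ is independent of $l$, and (6.4) implies $l\log\rho\ge\Lambda$.

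We may assume that $\Lambda>0$. Apply the argument to the largest integer $l$ with $l\log\rho<\Lambda$. For this $l$, (6.4) fails. Therefore every pair $u,v$ satisfying (6.3) has $\operatorname{rank}_\varepsilon X\ge l+1\ge\Lambda/\log\rho$. □

COROLLARY 6.2. *Assume* (2.1) *and let $\log\kappa/L\to0$. Then* (1.4) *holds uniformly in $A$, $B$, $m$, and $n$. In particular, $N(\varepsilon)\le(3+o(1))R(\varepsilon)$, and the procedure of Theorem* 5.1 *takes at most $(8+o(1))R(\varepsilon)$ steps.*

*Proof.* Since $\kappa\ge2$, we have $L\to\infty$ and $\log(\kappa L)=o(L)$. Combine Theorems 2.1, 5.1, and 6.1(a). □

This also limits what can be gained by accelerating ADI. Suppose that a method builds its iterates from $uv^*$ by linear combinations, arbitrary multiplications from the right, and $l$ multiplications from the left by $A$ or by shifted inverses of $A$. All columns of the iterates then lie in $\{p(A)q(A)^{-1}u:\deg p\le l\}$, where the zeros of $q$ are the shifts. To reach relative error $\varepsilon$ in the spectral norm for all $u,v$, the method needs $l\ge R(\varepsilon)-1$ in the worst case, even if its shifts are chosen adaptively. This covers rational Krylov projection and GMRES with ADI preconditioning. It does not cover the block SOR method considered in [19], which splits $A$ into triangular parts.

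## 7. Sharpness and a model problem.

Let $S$ be the $n\times n$ shift matrix, with ones on the first subdiagonal and zeros elsewhere. We first show that no information about the sets $E_\varepsilon$ and $F_\varepsilon$ can remove the factor 3.

THEOREM 7.1. *Let $n\ge5$ and $\varepsilon=4^{-n}$. There are two pairs $(A_1,-A_1^*)$ and $(A_2,-A_2^*)$ that satisfy* (2.1) *with $\kappa=9/2$, have identical $\varepsilon$-pseudospectra, and obey*

$$R_1(\varepsilon)\le N_1(\varepsilon)\le n/3+c,\qquad N_2(\varepsilon)\ge R_2(\varepsilon)\ge n .$$

*Consequently, neither of the constants* 1 *and* 3 *in* (1.4) *can be improved, for $N$ or for $R$.*

*Proof.* Put

$$J=S/2,\qquad A_0=\tfrac13(I+J)(I-J)^{-1},\qquad w(z)=\frac{3z-1}{3z+1}.$$

Then $\|A_0\|\le1$, and direct computation gives

$$A_0X+XA_0^*=\tfrac23(I-J)^{-1}(X-JXJ^*)(I-J^*)^{-1},\tag{7.1}$$

$$(zI-A_0)^{-1}=(z+\tfrac13)^{-1}(I-J)\,(w(z)I-J)^{-1}.\tag{7.2}$$

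Let $t=20^{1/n}/8$, so that $t\le1/4$, and let $D$ be the disk $|w(z)|\le t$. On $D$ we have $\operatorname{Re}z\ge1/5$ and $|z|\le5/9$. On $\partial D$, the finite Neumann series gives $\|(wI-J)^{-1}\|\le4(2t)^{-n}$. By (7.2),

$$\|(zI-A_0)^{-1}\|\le18(2t)^{-n}<1/\varepsilon\qquad\text{on }\partial D.$$

The only eigenvalue $1/3$ of $A_0$ lies inside $D$. By the maximum principle, the whole $\varepsilon$-pseudospectrum of $A_0$ lies in $D$.

Let $A_1$ be a diagonal matrix with eigenvalues in $D$, chosen so that every point of $D$ is within distance $\varepsilon$ of one of them. Put $A_2=A_0\oplus A_1$. The pseudospectrum of a direct sum is the union of those of its summands, so $A_1$ and $A_2$ have the same $\varepsilon$-pseudospectrum. The same follows for $-A_1^*$ and $-A_2^*$. Taking $X=I$ in (7.1) shows that $A_0+A_0^*\ge\frac29I$, and this inequality also holds for $A_1$. Hence $\kappa=9/2$ is admissible for both pairs.

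For the first pair, $r=w^l$ gives the error bound $t^{2l}$. Therefore $N_1(\varepsilon)\le n/3+c$.

For the second pair, let $X=\operatorname{diag}(1,4^{-1},\dots,4^{1-n})$. Then $X-JXJ^*=e_1e_1^*$. By (7.1), $X\oplus0$ solves an equation whose right-hand side has rank one. Its numerical rank is $n$, so $R_2(\varepsilon)\ge n$.

Both pairs have the same modulus $\rho_\varepsilon$. As $n\to\infty$, (1.4) therefore forces $N_i\log\rho_\varepsilon/L$ and $R_i\log\rho_\varepsilon/L$ to tend to 1 for $i=1$ and to 3 for $i=2$. □

*Example.* To illustrate how the modulus is used, consider the central difference convection-diffusion matrices of [19, §5], with no reaction term and all grid Reynolds numbers equal to one. After division by 4 they are

$$A=\tfrac12(I-S),\qquad B=-A^T.$$

The spectra are $\{1/2\}$ and $\{-1/2\}$. The eigenvalue criterion therefore selects $\varphi_j=-\psi_j=1/2$, and the iteration has spectral radius zero.

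For these parameters,

$$(-1)^lr_l(A)=\Big(\sum_{j\ge1}2^{-j}S^j\Big)^l=\sum_j\pi_jS^j,$$

where $(\pi_j)$ is a probability distribution with mean $2l$. Testing with the vector of all ones gives

$$\|r_l(B)^{-1}\|=\|r_l(A)\|\ge\sum_j\pi_j(1-j/n)_+\ge1-2l/n .$$

So the norm of the error operator stays at least $1/4$ for all $l\le n/4$.

Now let $n\ge8$ and $e^{-n}\le\varepsilon\le n^{-7}$. The Hermitian part of $A$ is at least $(n+1)^{-2}I$, so we may take $\kappa=n^2$, and Corollary 2.2 applies. With $t=|2z-1|$ we have

$$2t^{-n}\le\|(zI-A)^{-1}\|\le2n\max\{1,t^{-n}\}.$$

Thus $E_\varepsilon$ lies between the disks $t\le(2\varepsilon)^{1/n}$ and $t\le(2n\varepsilon)^{1/n}$, and $F_\varepsilon=-E_\varepsilon$. Two disks of radius $t/2$ about $\pm1/2$ have $\log\rho=2\operatorname{arcosh}(1/t)$. Hence $\log\rho_\varepsilon$ is of order $\sqrt{L/n}$, and $N(\varepsilon)$ is of order $\sqrt{nL}$. By Theorem 5.1, the Leja points of the pseudospectra attain this order.
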